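# Edgeworth expansions for weighted Nadaraya-Watson estimators of conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato (2009) proved asymptotic normality of the weighted Nadaraya-Watson estimator of the conditional expected shortfall (CES). We develop its second-order theory at a fixed level and an interior point. The data are stationary and α-mixing at a sufficiently fast polynomial rate, and $n^{-1+c}\le h\le n^{-c}$. We assume conditional moments of some order above three, a positive conditional density at the quantile and standard local conditions on the design. For the coherent form of the estimator, centered at its smoothed target, we prove an Edgeworth expansion with remainder $o\{(nh)^{-1/2}\}$. No Markov-type or conditional Cramér condition is used. With four derivatives, no ties and $h=O(n^{-1/5})$, the error in Kato's theorem is of order $(nh)^{-1/2}$ plus an explicit serial covariance. This order is exact unless a skewness coefficient vanishes. With moments of order above six, we also expand a studentized statistic and obtain feasible confidence bounds with coverage error $o\{(nh)^{-1/2}\}$. They cover the smoothed target, and cover the CES itself if the bias is $O(h^2)$ and $nh^3\to0$.

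Keywords: α-mixing; Berry-Esseen bound; conditional expected shortfall; Edgeworth expansion; studentization.

JEL classification numbers: C13, C14, C22.

## 1 Introduction

This paper studies the accuracy of the normal approximation for kernel estimators of the conditional expected shortfall (CES). The expected shortfall is a coherent risk measure (Artzner et al., 1999; Acerbi and Tasche, 2002). A kernel estimate of its conditional version rests on the few observations that lie both in a narrow covariate window and in the tail of the response. A limit theorem alone says little about such an estimate.

Scaillet (2005) and Cai and Wang (2008) introduced double kernel estimators of the CES. Kato (2009) used instead the weighted Nadaraya-Watson (WNW) distribution function of Hall et al. (1999). His Theorem 1 gives asymptotic normality for α-mixing data when $nh^3\to\infty$ and $h=O(n^{-1/5})$. Linton and Xiao (2013) treated infinite variance. For independent data, Olma (2021) proposed a two-stage estimator with a locally linear threshold, whose leading bias involves only the curvature of the CES. These are first-order results, and we know of no rate of convergence for them.

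For independent data, Edgeworth expansions are available for kernel smoothers (Hall, 1992; Calonico et al., 2018) and for trimmed means (Gribkova and Helmers, 2006). For mixing data, the general theory of Götze and Hipp (1983) and Lahiri (2010) requires an approximate Markov property and a conditional Cramér condition. Jirak (2026) and Cai et al. (2026) gave sharp Berry-Esseen bounds for weakly dependent sums. The closest work on kernel estimators is Kuffner et al. (2019). Using cumulant expansions, they bounded the error of the normal approximation for the kernel density estimator by $O\{h\log n+(nh)^{-1/2}\}$. They assumed exponential mixing and bounded joint densities of all orders, and their bound under polynomial mixing is larger.

Our purpose is to replace the limit in Kato's theorem by an expansion with error $o\{(nh)^{-1/2}\}$. Dependence is restricted only through $\alpha(\cdot)$ and a bound on the probability that two covariates fall in the window. We find that dependence enters the expansion only through the variance.

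Under further smoothness, the expansion determines the error in Kato's theorem. At $h\asymp n^{-1/5}$ it is $O(n^{-2/5})$ for Markov models, but it can be of exact order $n^{-1/5}$ even for 1-dependent data. With moments of order above six, a studentization removes the larger error, and a feasible correction then removes the term of order $(nh)^{-1/2}$. The results also cover a slope-adjusted WNW estimator, which is coherent and has the leading bias of Olma's estimator.

The stronger conclusions have a price. We need moments of order above three, where Kato needs order above two, and our mixing exponent is large and not optimized. Thus his theorem is not superseded for slowly mixing or very heavy-tailed data.

Section 2 defines the estimators. Section 3 gives the expansion and the error rates, and Section 4 treats studentization. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Definition of CES

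Fix $p\in(0,1)$. Let $F(y|x)$ be the conditional distribution function of a loss $Y$ given a scalar covariate $X=x$, and let $q(x)$ be its lower $(1-p)$-quantile. Put
$$M(y,x)=y+p^{-1}\mathrm E[(Y-y)_+|X=x].$$
The CES is $m_p(x)=M(q(x),x)=\min_yM(y,x)$ (Rockafellar and Uryasev, 2002). We fix a point $x_0$ and write $q=q(x_0)$ and $m=m_p(x_0)$.

### 2.2 Estimators

Let $(Y_t,X_t)$, $1\le t\le n$, be the observations, $K$ a kernel and $h$ a bandwidth. Put
$$N=nh,\qquad u_t=\frac{X_t-x_0}h,\qquad J_t=I(|u_t|\le1),\qquad k_t(\lambda)=\frac{K(u_t)}{1+\lambda u_tK(u_t)}.$$
Let $\hat\lambda$ solve $\sum_tu_tk_t(\lambda)=0$ with all denominators positive. The sum is decreasing in $\lambda$, so the solution is unique as soon as $u_tK(u_t)$ takes both signs. Otherwise the statistics below may be defined arbitrarily.

The WNW weights are $w_t=\hat k_t/\sum_s\hat k_s$, where $\hat k_t=k_t(\hat\lambda)$. Let $\hat q$ be the lower $(1-p)$-quantile of $\hat F(y)=\sum_tw_tI(Y_t\le y)$. Kato's estimator is
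$$\hat m_K=\frac{\sum_tw_tY_tI(Y_t\ge\hat q)}{\sum_tw_tI(Y_t\ge\hat q)}.$$

Let $e(u)=1$ if $r=0$ and $e(u)=(1,u)'$ if $r=1$, and write $e_t=e(u_t)$. Define
$$\hat m_r=\min_\beta\sum_tw_tL_t(\beta),\qquad L_t(\beta)=\beta'e_t+p^{-1}(Y_t-\beta'e_t)_+,\tag{1}$$
and let $\hat\beta$ be a minimizer.

The estimator $\hat m_0$ is the expected shortfall of $\hat F$. It differs from $\hat m_K$ only in splitting the atom at $\hat q$. The estimator $\hat m_1$ uses a linear threshold, an idea taken from Olma (2021). Since $\sum_tw_te_t=e(0)$, linear programming duality gives
$$\hat m_r=\max\Big\{\sum_tv_tY_t:\ 0\le v_t\le w_t/p,\ \sum_tv_te_t=e(0)\Big\}.$$
Hence, for given covariates, both estimators are coherent functions of $(Y_1,\dots,Y_n)$.

## 3 Sampling properties

We use the following conditions.

(A1) $K$ is a bounded symmetric density supported in $[-1,1]$.

(A2) $\{(Y_t,X_t)\}$ is strictly stationary, with α-mixing coefficients $\alpha(j)=O(j^{-\theta})$.

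(A3) $\sup_{j\ge1}\mathrm E[J_1J_{1+j}]=O(h^2)$.

(A4) $n^{-1+c}\le h\le n^{-c}$ for some $c\in(0,1/2]$.

(A5) $X$ has a density $g$ that is continuous at $x_0$, with $g_0=g(x_0)>0$. The map $x\mapsto F(\cdot|x)$ is weakly continuous at $x_0$, and $\mathrm E[Y_+^\delta|X=x]$ is bounded near $x_0$.

(A6) Near $(q,x_0)$, $F(y|x)$ has a density $f(y|x)$. It is continuous at $(q,x_0)$, with $f_0=f(q|x_0)>0$.

(A7) The functions $g(x)$, $F(y|x)$ and $\mathrm E[(Y-y)_+^j|X=x]$, $j=1,2$, are four times continuously differentiable near $(q,x_0)$.

Condition (A3) follows from Kato's bound on the bivariate densities. We do not need his condition on conditional moments given two covariates, or $nh^3\to\infty$. Condition (A7) is used only for the bias and the variance, and not in Theorem 1. We say that there are *no ties* if $\mathrm P(Y_1=Y_{1+j})=0$ for all $j\ge1$.

We next define population versions of the estimators, suppressing $r$. Let $\lambda_h$ be the root near zero of $\mathrm E[u_tk_t(\lambda)]=0$, and put $k_t=k_t(\lambda_h)$ and $g_h=h^{-1}\mathrm Ek_t$. Let $\beta_h$ minimize $\mathrm E[k_tL_t(\beta)]$. Define
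$$m_h=\frac{\mathrm E[k_tL_t(\beta_h)]}{\mathrm Ek_t},\qquad a_h=\frac{\mathrm E[u_tk_t^2\{L_t(\beta_h)-m_h\}]}{\mathrm E[u_t^2k_t^2]},\qquad \psi_t=L_t(\beta_h)-m_h-a_hu_t,$$
$$\tau_n^2=N^{-1}\operatorname{var}\Big(\sum_tk_t\psi_t\Big),\qquad s_n=\tau_n/g_h.$$
We call $m_h$ the smoothed target.

Let $\mu_2=\int u^2K$ and $\nu_j=\int u^jK^2$. Let $\mathrm E_0$ denote expectation under $F(\cdot|x_0)$, and put
$$Z=q+p^{-1}(Y-q)_+-m,\qquad\sigma^2=\mathrm E_0Z^2,\qquad s_0^2=\nu_0\sigma^2/g_0,\qquad n_e=Ng_0/\nu_0.$$
Here $s_0^2$ is Kato's asymptotic variance and $n_e$ is the effective sample size. Finally, put
$$A_1=\frac{\int K^3}{\nu_0^2}\,\frac{\mathrm E_0Z^3}{\sigma^3},\qquad A_2=\frac{(1-p)^2(m-q)^2}{2pf_0\sigma^3},\qquad A_3=\frac{1-p}{2f_0\sigma}\Big(1+\frac{r\nu_2}{\nu_0\mu_2}\Big).$$
The standard normal distribution function and density are $\Phi$ and $\phi$.

**Theorem 1.** *Assume (A1)-(A6) with $\delta>3$ and $\theta\ge\theta_0$, where $\theta_0<\infty$ depends only on $\delta$ and $c$. Then, for $r\in\{0,1\}$, $s_n\to s_0$ and, uniformly in $z\in\mathbb R$,*
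$$\mathrm P\{\sqrt N(\hat m_r-m_h)/s_n\le z\}=\Phi(z)+n_e^{-1/2}P_1(z)\phi(z)+o(N^{-1/2}),$$
*where*
$$P_1(z)=A_3+(A_2-A_1/6)(z^2-1).$$
*In particular, the Kolmogorov distance to $\Phi$ is of exact order $N^{-1/2}$. If there are no ties, this last assertion also holds with $\hat m_K$ in place of $\hat m_0$.*

The polynomial depends only on the law of a single observation. The coefficient $A_1$ is the skewness of the linear term. The coefficients $A_2$ and $A_3$ come from estimating the quantile, and are hidden in the $O_p(N^{-1})$ remainder of Kato's representation (5). Estimating $\lambda$ contributes nothing to $P_1$.

We now return to the centering and scaling of Kato's theorem. Under (A7), define
$$B_r=m_p''(x_0)+(1-r)p^{-1}f_0\,q'(x_0)^2.$$
Then $B_0$ is Kato's bias constant and $B_1$ is Olma's. Define also the serial covariance
$$\Gamma_n=\frac2h\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\mathrm E[k_1\psi_1k_{1+j}\psi_{1+j}].$$

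**Corollary 1.** *Assume the conditions of Theorem 1, (A7) and $h=O(n^{-1/5})$. Let $\tilde m=\hat m_r$. If $r=0$ and there are no ties, we may also take $\tilde m=\hat m_K$. Put*
$$d_n=\sup_z\big|\mathrm P\{\sqrt N(\tilde m-m-h^2\mu_2B_r/2)/s_0\le z\}-\Phi(z)\big|.$$

*(i) We have $\Gamma_n\to0$ and $d_n=O(N^{-1/2}+|\Gamma_n|)$. This order is exact if $A_1\ne6A_2$.*

*(ii) If $\sqrt N|\Gamma_n|\to\infty$, then $d_n\sim|\Gamma_n|/\{2g_0\nu_0\sigma^2(2\pi\mathrm e)^{1/2}\}$.*

*(iii) If the law of $Y_t$ given $X_t$ and all earlier observations is $F(\cdot|X_t)$, then $\Gamma_n=O(h^2)$ and $d_n=O(N^{-1/2})$.*

Part (iii) covers both data generating processes in Kato's simulation study, including the ARCH model. The condition $A_1\neq6A_2$ holds, for example, if the conditional tail beyond $q$ is standard exponential. In that case $(A_1-6A_2)\sigma^3\ge3p^{-2}-1$, because $\int K^3\ge\nu_0^2$.

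For an example of (ii), let $Y_t=\epsilon_t+\epsilon_{t-1}$, where the $\epsilon_t$ and $X_t$ are all independent standard normal variables. Only lag one contributes to $\Gamma_n$, and
$$\Gamma_n/h\to2g_0^2p^{-2}\operatorname{cov}\{(Y_1-q)_+,(Y_2-q)_+\}>0.$$
Thus $d_n\asymp h$ over the whole bandwidth range of Kato's theorem. The serial covariances vanish in the limit, but here they dominate the error.

## 4 Studentized estimator

The last example suggests keeping the serial covariances in the standard error. Put
$$\hat a=\frac{\sum_tu_tw_t^2\{L_t(\hat\beta)-\hat m_r\}}{\sum_tu_t^2w_t^2},\qquad\hat\psi_t=L_t(\hat\beta)-\hat m_r-\hat au_t,\qquad \widehat{\mathrm{se}}^{\,2}=\sum_{|s-t|\le j_n}w_sw_t\hat\psi_s\hat\psi_t.$$
If the last sum is not positive, set $\widehat{\mathrm{se}}=1$. Define
$$P_2(z)=A_3+A_1(2z^2+1)/6-A_2(z^2+1).$$

Let $\hat n_e$ and $\hat P_2$ be obtained by the following substitutions:

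- $N^{-1}\sum_t\hat k_t$ for $g_0$;
- $\sum_tw_t\hat\psi_t^j$ for $\mathrm E_0Z^j$, $j=2,3$;
- $\hat m_r-\hat\beta_1$ for $m-q$, where $\hat\beta_1$ is the first coordinate of $\hat\beta$;
- $\frac12N^{1/10}\sum_tw_tI(|Y_t-\hat\beta'e_t|\le N^{-1/10})$ for $f_0$.

**Theorem 2.** *Assume (A1)-(A6) with $\delta>6$. There are $\varepsilon>0$ and $\theta_0<\infty$, depending only on $\delta$ and $c$, such that the following holds if $\theta\ge\theta_0$, $j_n\le n^\varepsilon$ and $\alpha(j_n)=O(n^{-3})$. For $T_n^*=(\hat m_r-m_h)/\widehat{\mathrm{se}}$, uniformly in $z$,*
$$\mathrm P(T_n^*\le z)=\Phi(z)+n_e^{-1/2}P_2(z)\phi(z)+o(N^{-1/2}).$$
*Moreover, for each fixed $z$,*
$$\mathrm P\{T_n^*\le z-\hat n_e^{-1/2}\hat P_2(z)\}=\Phi(z)+o(N^{-1/2}).\tag{2}$$
*Both statements hold with $m$ in place of $m_h$ if $nh^3\to0$ and $m_h-m=O(h^2)$. The latter condition follows from (A7).*

The choice $j_n=\lfloor n^\varepsilon\rfloor$ is admissible, and so is $j_n=\lceil\log^2n\rceil$ under geometric mixing. By (2), for $z=\Phi^{-1}(\gamma)$, the upper confidence bound
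$$\hat m_r-\{z-\hat n_e^{-1/2}\hat P_2(z)\}\,\widehat{\mathrm{se}}$$
has coverage $1-\gamma+o(N^{-1/2})$. The polynomials $P_1$ and $P_2$ have the same form as those of Gribkova and Helmers (2006) for trimmed means of independent observations.

## A Appendix

### A.1 Proof of Theorem 1

Put $\ell=\lfloor n^\varepsilon\rfloor$. By (A4), $h$ and $1/N$ are at most $n^{-c}$. The proofs involve finitely many expressions $\ell^ah^b$ and $\ell^aN^{-b}$ with $b>0$, whose exponents depend only on $\delta$. We first fix $\varepsilon$ so small that all of them tend to zero. We then fix $\theta_0$ so large that $\alpha(\ell)$ is below each of the finitely many powers of $n$ required. Throughout, $n$ is large and $C$ is a generic positive constant.

An event holds *w.h.p.* if its probability is $1-o(N^{-1/2})$. We write $O_*(b_n)$ for a variable bounded w.h.p. by $Cb_n$. We write $o_*(b_n)$ if $C$ can be replaced by a deterministic sequence tending to zero.

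We use Davydov's inequality (Fan and Yao, 2005, Proposition 2.5). For real variables separated by $j$ time units and $2<\delta'\le\infty$, it states that
$$|\operatorname{cov}(U,U')|\le8\alpha(j)^{1-2/\delta'}\|U\|_{\delta'}\|U'\|_{\delta'}.$$

Call $\eta_t=\eta_n(Y_t,X_t)$ *local of order $\delta'$* if it vanishes when $J_t=0$ and $\mathrm E|\eta_t|^{\delta'}\le Ch$. Hölder's inequality then gives $\mathrm E|\eta_t|^j\le Ch$ for $1\le j\le\delta'$. With (A3), it also gives
$$\mathrm E|\eta_{t_1}\cdots\eta_{t_j}|\le Ch^{j/\delta'}(h^2)^{1-j/\delta'}=Ch^{2-j/\delta'},\qquad 2\le j\le\delta',\tag{3}$$
unless all the indices coincide.

**Lemma 1.** *(a) If $\eta_t$ is local of order $\delta'>2$, then $N^{-1}\operatorname{var}(\sum_t\eta_t)=h^{-1}\mathrm E\eta_1^2+o(1)$. Also, w.h.p., $|N^{-1}\sum_t(\eta_t-\mathrm E\eta_t)|\le N^{-1/5}$.*

*(b) Let $\eta_t$ be a function of the observations $t,\dots,t+\ell$, with $|\eta_t|\le b$ and $\mathrm E\eta_t^2\le v$. Then, uniformly over such functions and $n'\le n$,*
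$$\mathrm P\Big\{\Big|\sum_{t\le n'}(\eta_t-\mathrm E\eta_t)\Big|>\ell^2(b+\sqrt{nv})\Big\}=O(n^{-7}).$$

*Proof.* (a) By (3), the lags $1,\dots,\ell$ contribute $O(N\ell h^{1-2/\delta'})=o(N)$ to the variance. Longer lags contribute $O(1)$ by Davydov's inequality. Chebyshev's inequality bounds the exceptional probability by $CN^{-3/5}$.

(b) Rescale so that $b+\sqrt{nv}=1$. Split the indices into residue classes modulo $2\ell$, and expand the $2j$-th moment of the centered sum over one class. After equal indices are grouped, each expectation factorizes up to $O(\alpha(\ell))$. So the moment differs by $O(n^{2j}\alpha(\ell))=O(1)$ from its value for independent summands, which is $O(1)$ by Rosenthal's inequality. The whole sum therefore has $L^{2j}$ norm $O(\ell)$. Apply Markov's inequality with $2j\varepsilon\ge7$. ∎

The next lemma takes the place of a conditional Cramér condition. It combines the telescoping identity of Tikhomirov (1980) with a recursion in the sample size, as used by Heinrich (1982) for $m$-dependent sums. Since the window is rarely visited, the recursion remains valid at high frequencies.

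Let $\zeta_t=\zeta_n(Y_t,X_t)$ be real for $t\ge1$, and let $\zeta_t=0$ for $t\le0$. Put $S_t=\sum_{s\le t}\zeta_s$, $\varphi_t=\mathrm Ee^{iS_t}$ and $j_0=2\lceil20/c\rceil$. For a given $t$, put
$$D_0=e^{i\zeta_t}-1,\qquad D_j=e^{i(S_{t-1-(j-1)\ell}-S_{t-1-j\ell})}-1,\qquad c_{t,j}=\mathrm E[D_0\cdots D_{j-1}],\qquad 1\le j\le j_0.$$

**Lemma 2.** *If $\rho:=\ell\,\mathrm E|e^{i\zeta_1}-1|\le C\ell h$, then, uniformly in $t$ and $\zeta_n$,*
$$\varphi_t=(1+\gamma_t)\varphi_{t-1}+O(n^{-10}),\qquad\gamma_t=\sum_{j\le j_0}c_{t,j}+O\Big(\rho\sum_{j\le j_0}|c_{t,j}|\Big).$$

*Proof.* Telescoping gives
$$e^{iS_t}-e^{iS_{t-1}}=\sum_{j=1}^{j_0}D_0\cdots D_{j-1}e^{iS_{t-1-j\ell}}+D_0\cdots D_{j_0}e^{iS_{t-1-j_0\ell}}.$$
In the $j$-th summand, the product and the exponential are bounded and are separated by more than $\ell$ time units. The same is true of $D_1,D_3,D_5,\dots$, and $\mathrm E|D_j|\le\rho\le Cn^{-c/2}$. Hence the last term has expectation $O(\rho^{j_0/2}+\alpha(\ell))$, and
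$$\varphi_t-\varphi_{t-1}=\sum_{j\le j_0}c_{t,j}\varphi_{t-1-j\ell}+\epsilon_t,\qquad|\epsilon_t|\le\bar\epsilon:=Cn^{-10}.\tag{4}$$

Let $a=2^{j_0}\rho/\ell$ and $l=j_0\ell$, so that $\sum_j|c_{t,j}|\le a$ and $4la\le1$. We claim that
$$|\varphi_t-\varphi_{t-1}|\le2a|\varphi_{t-1}|+2\bar\epsilon.$$
This is trivial for $t\le0$. If it holds before time $t$, then $\Omega=\max_{0\le j\le l}|\varphi_{t-1-j}-\varphi_{t-1}|$ satisfies $\Omega\le l\{2a(|\varphi_{t-1}|+\Omega)+2\bar\epsilon\}$. Therefore
$$\Omega\le4l(a|\varphi_{t-1}|+\bar\epsilon).$$
Inserting this bound in (4) proves the claim at time $t$. It also gives the lemma, because $la=O(\rho)$. ∎

**Lemma 3.** *Let $\xi_t=(\xi_{t,0},\xi_{t,1},\dots)'$ have dimension at most seven and be local of order $\delta'\in(3,4]$. Suppose that $h^{-1}\mathrm E\xi_1\xi_1'\to\Sigma$, where $\Sigma$ is positive definite, and that $h^{-1}\mathrm E\xi_{1,0}^3\to\kappa_3$. Suppose also that, for every $\eta>0$,*
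$$\liminf_n\ \inf_{|w|\ge\eta}h^{-1}\mathrm E[1-\cos(w\xi_{1,0})]>0.\tag{5}$$
*Put $V=N^{-1/2}\sum_t(\xi_t-\mathrm E\xi_t)$, $R=1+|V|$, $\tau_n^2=\operatorname{var}V_0$ and $\tau^2=\Sigma_{00}$, and let $W$ be a centered Gaussian vector with covariance $\Sigma$. Then $|V|\le\log n$ w.h.p. Moreover, if*
$$T=V_0+N^{-1/2}\{Q(V)+o_*(R^2)\}$$
*for a fixed quadratic form $Q$, then, uniformly in $z$,*
$$\mathrm P(T\le\tau_nz)=\Phi(z)-\frac{\phi(z)}{\sqrt N}\Big\{\frac{\kappa_3}{6\tau^3}(z^2-1)+\frac{\mathrm E[Q(W)|W_0=\tau z]}\tau\Big\}+o(N^{-1/2}).$$

*Proof.* By Lemma 1(a), $\Sigma_n=\operatorname{var}V\to\Sigma$. Put $\kappa=1-3/\delta'$ and $b=\min(1,|v|/\sqrt N)$.

*Step 1: $|v|\le\ell$.* Apply Lemma 2 with $\zeta_t=v'(\xi_t-\mathrm E\xi_t)/\sqrt N$. Since $\mathrm E\xi_t=O(h)$, we have $\mathrm E|\zeta_t|^j\le Chb^j$ for $1\le j\le\delta'$. By (3), a product of $j=2$ or $3$ of the $\zeta$'s, with indices not all equal, has absolute mean at most $Ch^{1+\kappa}b^j$. Taylor expansion gives
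$$c_{t,1}=-\tfrac12\mathrm E\zeta_t^2-\tfrac i6\mathrm E\zeta_t^3+O(hb^{\delta'}),\qquad c_{t,2}=-\sum_{j=1}^\ell\mathrm E\zeta_t\zeta_{t-j}+O(\ell^2h^{1+\kappa}b^3).$$
For $j\ge3$, $|c_{t,j}|\le C\,\mathrm E|D_0D_1D_2|\le C\ell^2h^{1+\kappa}b^3$. Also, $\rho\sum_j|c_{t,j}|\le C\ell h^2b^3$.

Since $\Sigma$ is positive definite, it follows that $|\gamma_t|\le Chb^2$ and $\operatorname{Re}\gamma_t\le-hb^2/C$. Hence $|1+\gamma_t|\le1$ and $\varphi_n=\prod_t(1+\gamma_t)+O(n^{-9})$.

Sum the logarithms, and add the lags beyond $\ell$ by Davydov's inequality. With $\kappa_n(v)=h^{-1}\mathrm E\{v'(\xi_1-\mathrm E\xi_1)\}^3$, we obtain
$$\sum_t\log(1+\gamma_t)=-\tfrac12v'\Sigma_nv-\frac{i\kappa_n(v)}{6\sqrt N}+O(Nb^{\delta'}+\ell^2h^\kappa Nb^3+n^{-1}).$$
As $b\le\ell/\sqrt N$, the choice of $\varepsilon$ yields
$$\mathrm Ee^{iv'V}=\hat\pi_n(v)+O(N^{-1/2}\ell^{-15}),\qquad\hat\pi_n(v):=e^{-v'\Sigma_nv/2}\Big\{1-\frac{i\kappa_n(v)}{6\sqrt N}\Big\}.\tag{6}$$

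*Step 2: $|v|>\ell$, and $|v_j|\le N^{1/3}$ for $j\ge1$.* Now take $\zeta_t=w'\xi_t$ with $w=v/\sqrt N$. We first show that
$$\mathrm E(1-\cos\zeta_t)\ge hb^2/C.$$
For $|w|$ below a small constant, this follows from $1-\cos x\ge x^2/2-|x|^3/6$. Otherwise $|w_0|$ is bounded away from zero, and the other coordinates change the expectation by $O(hN^{-1/6})$. Then (5) applies.

We have $|e^{i\zeta_t}-1|\le2bJ_t(1+|\xi_t|)$. So $\rho\le C\ell hb$ and $|c_{t,1}|\le Chb$, and (3) gives $|c_{t,j}|\le C\ell h^{1+\kappa}b^2$ for $j\ge2$. Consequently,
$$|1+\gamma_t|\le1-\mathrm E(1-\cos\zeta_t)+C\ell h^{1+\kappa}b^2\le1-hb^2/C.$$
Since $Nb^2\ge\ell^2$, Lemma 2 gives $|\mathrm Ee^{iv'V}|\le e^{-\ell^2/C}+Cn^{-9}$.

*Step 3: smoothing.* Let $U_0,U_1,\dots$ be independent of each other and of the data, with density proportional to $\{\sin(x/6)/x\}^6$. They have finite fourth moments, and their characteristic function vanishes outside $[-1,1]$. Put
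$$\tilde V=V+(N^{-1}U_0,N^{-1/3}U_1,N^{-1/3}U_2,\dots)'.$$
The characteristic function of $\tilde V$ is supported in a box of volume $O(N^3)$. For $|v|\le\ell$ it satisfies (6), since the additional factor is $1+O(\ell^2N^{-2/3})$. On the rest of the box, Step 2 applies.

Let $\pi_n$ be the function with Fourier transform $\hat\pi_n$. It is the centered Gaussian density with covariance $\Sigma_n$, multiplied by $1+N^{-1/2}\times$(a cubic polynomial with bounded coefficients). By Fourier inversion, the density of $\tilde V$ is uniformly within $CN^{-1/2}\ell^{-8}$ of $\pi_n$. Both functions integrate to one, and $\int_{|x|>\ell}|\pi_n|\le e^{-\ell^2/C}$. Their $L^1$ distance is therefore $o(N^{-1/2})$.

By Markov's inequality, $|U_j|\le N^{1/6}$ w.h.p. It follows that $|V|\le\log n$ w.h.p., and that $T=\tilde V_0+N^{-1/2}\{Q(\tilde V)+o_*(1+|\tilde V|^2)\}$.

*Step 4: the quadratic term.* We argue as in Bhattacharya and Ghosh (1978). Fix $\eta>0$ and put $Q_\pm(x)=Q(x)\pm\eta(1+|x|^2)$. W.h.p., $T$ lies between the two variables $\tilde V_0+N^{-1/2}Q_\pm(\tilde V)$.

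Write $x=(y,\bar x)$, with $y$ the first coordinate. For $|x|\le\log n$ and $|\tau_nz|\le\frac12\log n$, the inequality $y+N^{-1/2}Q_\pm(x)\le\tau_nz$ is equivalent to
$$y\le\tau_nz-N^{-1/2}Q_\pm(\tau_nz,\bar x)+O(N^{-1}\log^3n).$$
Integrate $\pi_n$ over this region. The half-space $y\le\tau_nz$ gives
$$\Phi(z)-N^{-1/2}\kappa_3(z^2-1)\phi(z)/(6\tau^3)+o(N^{-1/2}).$$
The displacement of its boundary gives
$$-N^{-1/2}\tau^{-1}\phi(z)\mathrm E[Q_\pm(W)|W_0=\tau z]+o(N^{-1/2}).$$
For larger $|z|$, both sides of the asserted expansion are within $o(N^{-1/2})$ of the same value, $0$ or $1$. Letting $\eta\to0$ completes the proof. ∎

We now turn to the estimator. The function $h^{-1}\mathrm E[u_tk_t(\lambda)]$ converges to $g_0\int uK/(1+\lambda uK)$, which is strictly decreasing and vanishes at zero. Hence $\lambda_h\to0$ and $g_h\to g_0$.

The convex function $h^{-1}\mathrm E[k_tL_t(\beta)]$ converges to $g_0\int K(u)M(\beta'e(u),x_0)\,du$, whose unique minimizer is $qe(0)$. Hence $\beta_h\to qe(0)$ and $m_h\to m$. The symmetry of $K$ gives $a_h\to0$.

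Put $\chi_t=1-p^{-1}I(Y_t>\beta_h'e_t)$ and $\chi=1-p^{-1}I(Y>q)$. The definitions and the first-order condition for $\beta_h$ give
$$\mathrm E[k_t\psi_t]=\mathrm E[u_tk_t]=\mathrm E[u_tk_t^2\psi_t]=0,\qquad\mathrm E[k_t\chi_te_t]=0.$$
By (A5), (A6) and uniform integrability, for integers $i\ge1$, $j,b\ge0$ and $0\le a<\delta$,
$$h^{-1}\mathrm E[k_t^iu_t^j\psi_t^a\chi_t^b]\to g_0\Big(\int u^jK^i\Big)\mathrm E_0[Z^a\chi^b].\tag{7}$$
Here
$$\mathrm E_0Z=\mathrm E_0\chi=0,\qquad\mathrm E_0\chi^2=\frac{1-p}p,\qquad\mathrm E_0[Z\chi]=-\omega,\qquad\omega:=\frac{(1-p)(m-q)}p.$$

Consider
$$\xi_t=(k_t\psi_t,\ k_t,\ u_tk_t,\ u_tk_t^2\psi_t,\ k_t\chi_te_t')',$$
with corresponding sums $V=(V_0,V_1,V_2,V_3,V_4')'$. For Theorem 2 we append the coordinate $k_t^2\psi_t^2$, with sum $V_5$. Put $H=\int Kee'$, which is $1$ or $\operatorname{diag}(1,\mu_2)$. Define
$$G_t(d)=L_t(\beta_h+d/\sqrt N)-L_t(\beta_h)-\chi_te_t'd/\sqrt N,$$
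$$Q_0(V)=-\frac{V_2V_3}{g_0\nu_2}-\frac{p\,V_4'H^{-1}V_4}{2f_0g_0}.$$

**Lemma 4.** *The vector $\xi_t$ satisfies the conditions of Lemma 3. If $\delta>6$, so does the extended vector. With $\Delta=\hat\lambda-\lambda_h$ and $\hat d=\sqrt N(\hat\beta-\beta_h)$, for any minimizer $\hat\beta$,*
$$\sqrt N\Delta=\frac{V_2}{g_0\nu_2}+o_*(R),\qquad\sum_t\hat k_t=Ng_h+\sqrt N\{V_1+o_*(R)\},\tag{8}$$
$$\hat d=-\frac{pH^{-1}V_4}{f_0g_0}+o_*(R),\qquad\sum_tk_tG_t(\hat d)=O_*(R^2),\tag{9}$$
$$(\hat m_r-m_h)\sum_t\hat k_t=\sqrt NV_0+Q_0(V)+o_*(R^2).\tag{10}$$

*Proof.* When $J_t=1$, $|\psi_t|\le C\{1+(Y_t)_+\}$. So $\xi_t$ is local of order $\min(\delta,4)$, and the extended vector is local of order $\min(\delta/2,4)$.

By (7), $\Sigma$ is $g_0$ times the Gram matrix of $KZ$, $K$, $uK$, $uK^2Z$, $K\chi e$ (and $K^2Z^2$) in $L^2(du\otimes F(dy|x_0))$. The variables $1,\chi,Z,Z^2$ are linearly independent, by (A6). Each of them is multiplied by at most one even and one odd function of $u$. Hence $\Sigma$ is positive definite.

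To check (5), restrict $u_t$ to a set of positive measure on which $K$ is bounded away from zero. Restrict $Y_t$ to a fixed interval $\mathcal I$ slightly to the right of $q$, on which the conditional density is at least $f_0/2$. There $k_t\psi_t$ is affine in $Y_t$, with slope $k_t/p$ bounded away from zero. Finally, $\int_{\mathcal I}\{1-\cos(ay+b)\}dy$ is bounded away from zero, uniformly in $b$, when $|a|$ is. This proves (5).

*The weights.* We have the identity $k_t(\lambda)-k_t=-(\lambda-\lambda_h)u_tk_tk_t(\lambda)$. By Lemma 1(a) and (7), uniformly for $|\lambda-\lambda_h|\le N^{-1/3}$,
$$N^{-1}\sum_tu_tk_t(\lambda)=N^{-1/2}V_2-(\lambda-\lambda_h)\{g_0\nu_2+o_*(1)\}.$$
This changes sign w.h.p., which proves the first part of (8). Moreover,
$$\hat k_t=k_t-\Delta u_tk_t^2+\Delta^2u_t^2k_t^3+O(|\Delta|^3J_t).$$
By Lemma 1(a) and (7), the sums of $u_tk_t^2$, $u_t^2k_t^3\psi_t$ and $u_tk_t^2\chi_te_t$ are $o_*(N)$. The sum of $J_t(1+|\psi_t|)$ is $O_*(N)$. This gives the second part of (8), and also
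$$\sum_t\hat k_t\psi_t=\sqrt NV_0-\frac{V_2V_3}{g_0\nu_2}+o_*(R^2),\qquad N^{-1/2}\sum_t\hat k_t\chi_te_t=V_4+o_*(R).\tag{11}$$

*The threshold.* We use the identity of Knight (1998) and the convexity argument of Pollard (1991). We have
$$G_t(d)=p^{-1}\int_0^{e_t'd/\sqrt N}\{I(Y_t\le\beta_h'e_t+y)-I(Y_t\le\beta_h'e_t)\}\,dy\ge0.$$
By (A6), uniformly for $|d|\le\ell$,
$$n\mathrm E[k_tG_t(d)]=\frac{f_0g_0}{2p}d'Hd\,\{1+o(1)\},\qquad k_tG_t(d)\le\frac{C\ell}{\sqrt N},\qquad\mathrm E[k_t^2G_t(d)^2]\le\frac{Ch\ell^3}{N^{3/2}}.$$
Apply Lemma 1(b) at the $O(n^5)$ points of a grid of mesh $n^{-2}$. The sum $\sum_tk_tG_t(d)$ and its mean are $Cn$-Lipschitz in $d$. So they differ by $O_*(\ell^4N^{-1/4})=o_*(1)$, uniformly for $|d|\le\ell$.

Since $\hat k_t=k_t\{1+O(|\Delta|)\}$ and $G_t\ge0$, (11) now gives
$$\sum_t\hat k_t\{L_t(\beta_h+d/\sqrt N)-L_t(\beta_h)\}=d'V_4+\frac{f_0g_0}{2p}d'Hd+o_*(R^2+|d|^2)$$
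on the same ball. The left side is convex and vanishes at zero. W.h.p. it is positive on $|d|=\ell$, so every minimizer lies in the ball.

The minimum is nonpositive, which forces $\hat d=O_*(R)$. Comparing with the minimizer of the quadratic then gives (9), and shows that the minimum is $-pV_4'H^{-1}V_4/(2f_0g_0)+o_*(R^2)$. Finally, $\sum_t\hat k_tu_t=0$ implies $\sum_t\hat k_t\{L_t(\beta_h)-m_h\}=\sum_t\hat k_t\psi_t$. So (10) follows from (11). ∎

*Proof of Theorem 1.* Lemma 1(a) and (7) give $\tau_n^2\to\tau^2=g_0\nu_0\sigma^2$, so $s_n\to s_0$. Dividing (10) by the second part of (8), we obtain
$$g_h\sqrt N(\hat m_r-m_h)=V_0+N^{-1/2}\{Q_0(V)-V_0V_1/g_0+o_*(R^2)\}.$$
By (7), $W_1$ is independent of $W_0$, and $W_2$ is independent of $(W_0,W_3)$. So $W_0W_1$ and $W_2W_3$ have conditional mean zero given $W_0$. Also,
$$\operatorname{var}W_4=g_0\frac{1-p}p\int K^2ee',\qquad\operatorname{cov}(W_4,W_0)=-g_0\nu_0\omega\,e(0),\qquad\kappa_3=g_0\Big(\int K^3\Big)\mathrm E_0Z^3.$$
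Therefore
$$\mathrm E[W_4'H^{-1}W_4|W_0=\tau z]=g_0\frac{1-p}p\Big(\nu_0+\frac{r\nu_2}{\mu_2}\Big)+\frac{g_0\nu_0\omega^2}{\sigma^2}(z^2-1).$$
Using $\nu_0/(\tau\sqrt N)=n_e^{-1/2}/\sigma$, we find
$$\frac{\mathrm E[Q_0(W)|W_0=\tau z]}{\tau\sqrt N}=-n_e^{-1/2}\{A_3+A_2(z^2-1)\},\qquad\frac{\kappa_3}{\tau^3\sqrt N}=n_e^{-1/2}A_1.$$
Lemma 3 gives the expansion. The order of the Kolmogorov distance is exact because $P_1(1)=A_3>0$.

For $\hat m_K$, put $\hat p=\sum_tw_tI(Y_t\ge\hat q)$. Without ties, $p\le\hat p\le p+\max_tw_t$. Since $\hat q$ minimizes (1) for $r=0$, Lemma 4 gives
$$0\le\hat m_0-\hat m_K=(\hat m_0-\hat q)(\hat p-p)/\hat p=O_*(N^{-1}).\tag{12}$$
The upper bound in (12) preserves the rate $O(N^{-1/2})$. The lower bound preserves the positive discrepancy at $z=1$. ∎

### A.2 Proof of Corollary 1

**Lemma 5.** *Under (A1) and (A5)-(A7), with $\delta>3$, as $h\to0$,*
$$m_h=m+h^2\mu_2B_r/2+O(h^4),\qquad h^{-1}\mathrm E[k_t^2\psi_t^2]/g_h^2=s_0^2+O(h^2),$$
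*and $\mathrm E[\psi_t|X_t]=O(h^2)$ uniformly on $\{J_t=1\}$.*

*Proof.* Write $k(u,\lambda)=K(u)/\{1+\lambda uK(u)\}$. The pair $(\lambda_h,\beta_h)$ solves
$$\int uk(u,\lambda)g(x_0+hu)\,du=0,$$
$$\int e(u)k(u,\lambda)\{F(\beta'e(u)|x_0+hu)-1+p\}g(x_0+hu)\,du=0.$$
These equations make sense for small $h$ of either sign. At $h=0$ the Jacobian is block triangular, with diagonal blocks $-g_0\nu_2$ and $f_0g_0H$. By the implicit function theorem, $\lambda_h$ and $\beta_h$ are $C^4$ functions of $h$. So are $g_h$, $m_h$, $a_h$ and $h^{-1}\mathrm E[k_t^2\psi_t^2]$, once they are written as integrals in $u$.

Substitute $-u$ for $u$. This shows that $\lambda_h$, $a_h$ and the slope coordinate of $\beta_h$ are odd in $h$, and that the other quantities are even. The variance formula follows, and $m_h=m+c_2h^2+O(h^4)$ for some constant $c_2$.

Differentiating the second equation at $h=0$ gives $\beta_h'e(u)=q+rq'hu+O(h^2)$, where $q'=q'(x_0)$. At $(q,x_0)$ we have $M_y=0$, $M_{yy}=f_0/p$ and $M_{xy}=-f_0q'/p$. Now $m_h$ is the average of $M(\beta_h'e(u),x_0+hu)$ under a density in $u$ that has mean zero and converges to $K$. A Taylor expansion gives
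$$c_2=\tfrac12\mu_2(M_{xx}-rf_0q'^2/p).$$
Differentiating $m_p(x)=M(q(x),x)$ twice gives $m_p''(x_0)=M_{xx}-f_0q'^2/p$. Hence $c_2=\mu_2B_r/2$, and $B_0=M_{xx}$, which is Kato's expression.

Finally, $M(\beta_h'e(u),x_0+hu)-m_h=hM_xu+O(h^2)$. Thus $a_h=hM_x+O(h^2)$, and the last assertion follows. ∎

*Proof of Corollary 1.* We have $\tau_n^2=h^{-1}\mathrm E[k_t^2\psi_t^2]+\Gamma_n$, and $\Gamma_n\to0$ by Lemma 1(a). Since $h^2=O(N^{-1/2})$, Lemma 5 gives
$$\iota_n:=\frac{s_n}{s_0}-1=\frac{\Gamma_n}{2\tau^2}\{1+o(1)\}+O(N^{-1/2}).$$
It also shows that the change of centering shifts the statistic by $O(\sqrt Nh^4)=O(N^{-1/2})$. By Theorem 1, and (12) in the case of $\hat m_K$, the difference inside the supremum defining $d_n$ equals
$$\phi(z)\{n_e^{-1/2}(A_2-A_1/6)z^2-\iota_nz+O(N^{-1/2})\}+o(N^{-1/2}+|\iota_n|).$$
Both remainders are uniform in $z$. This proves (ii) and the upper bound in (i).

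Suppose that $A_1\ne6A_2$, and evaluate the last display at $\pm z_0$ for a large fixed $z_0$. The sum and the difference of the two values show, respectively, that
$$d_n\ge N^{-1/2}/C-o(|\iota_n|),\qquad d_n\ge|\iota_n|/C-CN^{-1/2}.$$
Together these give the lower bound in (i).

For (iii), write $k_t\psi_t=\eta_t+k_t\mathrm E[\psi_t|X_t]$. The $\eta_t$ are martingale differences. By Lemmas 5 and 1(a), the sum of the other terms has standard deviation $O(\sqrt Nh^2)$. Hence both $\tau_n^2$ and $h^{-1}\mathrm E[k_t^2\psi_t^2]$ equal $h^{-1}\mathrm E\eta_t^2+O(h^2)$, and so $\Gamma_n=O(h^2)$. ∎

### A.3 Proof of Theorem 2

Put $\upsilon_t=k_t\psi_t$, $\hat\upsilon_t=\hat k_t\hat\psi_t$ and $\Lambda_t=J_t(1+|\psi_t|)$. Put also $\hat S^2=\sum_{|s-t|\le j_n}\hat\upsilon_s\hat\upsilon_t$. When $\hat S^2>0$, $T_n^*$ is the left side of (10) divided by $\hat S$.

By Lemma 4, $\Delta$, $\hat\beta-\beta_h$ and $\hat m_r-m_h$ are $O_*(R/\sqrt N)$. So is
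$$\hat a-a_h=\frac{\sum_tu_t\hat k_t^2\{L_t(\hat\beta)-\hat m_r-a_hu_t\}}{\sum_tu_t^2\hat k_t^2},$$
because the numerator is $\sqrt NV_3+O_*(R/\sqrt N)\sum_t\Lambda_t$. Hence, w.h.p. and for all $t$,
$$J_t|\hat\psi_t-\psi_t|+|\hat\upsilon_t-\upsilon_t|\le CRN^{-1/2}\Lambda_t.\tag{13}$$

*Diagonal terms.* We have the exact identity
$$\hat\upsilon_t-\upsilon_t=-\Delta u_tk_t\hat k_t\psi_t+\hat k_t\{\chi_te_t'\hat d/\sqrt N+G_t(\hat d)-(\hat m_r-m_h)-(\hat a-a_h)u_t\}.$$
Multiply it by $\upsilon_t$ and sum over $t$. By Lemma 1(a) and (7), the sums of $u_tk_t^3\psi_t^2$, $k_t^2\psi_t$ and $u_tk_t^2\psi_t$ are $o_*(N)$, while
$$N^{-1}\sum_tk_t^2\psi_t\chi_te_t=-g_0\nu_0\omega\,e(0)+o_*(1).$$
The term involving $G_t$ is $O_*(R^2)$ by (9), since $\psi_t$ is bounded wherever $k_tG_t(\hat d)\neq0$. By (13), $\sum_t(\hat\upsilon_t-\upsilon_t)^2=O_*(R^2)$. Let $V_{4,1}$ be the first coordinate of $V_4$. Using (9), we obtain
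$$\sum_t\hat\upsilon_t^2=n\mathrm E\upsilon_1^2+\sqrt N\{V_5+2p\nu_0\omega V_{4,1}/f_0+o_*(R)\}.\tag{14}$$

*Off-diagonal terms.* For $1\le j\le j_n$, let $\eta_{t,j}$ be $\upsilon_t\upsilon_{t+j}$ or $\Lambda_t\Lambda_{t+j}$. Hölder's inequality and (A3) give
$$\mathrm E|\eta_{t,j}|^{\delta/2}\le Ch,\qquad\mathrm E\eta_{t,j}^2\le Ch^{2-4/\delta}\le Ch^{4/3}.$$
Truncate at $b=\ell N^{3/\delta}$. The probability that some $|\eta_{t,j}|$ exceeds $b$ is at most $C\ell Nb^{-\delta/2}=o(N^{-1/2})$. For each $j$, truncation changes the expected sum by at most $CNb^{1-\delta/2}\le Cb$. Since $\delta>6$, Lemma 1(b) gives
$$\sum_{j\le j_n}\sum_{t\le n-j}(\eta_{t,j}-\mathrm E\eta_{t,j})=O_*\{\ell^3(b+\sqrt Nh^{1/6})\}=o_*(\sqrt N).$$
Together with (3), this shows that $\sum_{j,t}\Lambda_t\Lambda_{t+j}=o_*(N)$. By (13), replacing $\hat\upsilon$ by $\upsilon$ in the off-diagonal terms therefore costs $o_*(\sqrt NR)$. The covariances at lags beyond $j_n$ contribute $O\{n^2\alpha(j_n)^{2/3}\}=O(1)$ to $N\tau_n^2$. Combining these bounds with (14), we get
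$$\hat S^2/N=\tau_n^2+N^{-1/2}\{V_5+2p\nu_0\omega V_{4,1}/f_0+o_*(R)\}.$$

*The expansion.* By (10) and the last display,
$$\tau_nT_n^*=V_0+N^{-1/2}\Big\{Q_0(V)-\frac{V_0(V_5+2p\nu_0\omega V_{4,1}/f_0)}{2\tau^2}+o_*(R^2)\Big\}.$$
Given $W_0=\tau z$, the means of $W_5$ and $W_{4,1}$ are $\kappa_3z/\tau$ and $-g_0\nu_0\omega z/\tau$. Lemma 3 thus yields the polynomial $P_1(z)+z^2(A_1/2-2A_2)$, which is $P_2(z)$.

*The correction.* The estimates of $g_0$, $m-q$, $\mathrm E_0Z^2$ and $\mathrm E_0Z^3$ have errors $o_*(1)$. This follows from Lemma 4, (13), (7) and Lemma 1(a), which applies because $\Lambda_t^3$ is local of order $\delta/3>2$.

For $f_0$, the indicator in the estimate lies w.h.p. between the indicators of $|Y_t-\beta_h'e_t|\le N^{-1/10}\pm2\ell N^{-1/2}$ whenever $J_t=1$. Lemma 1(a) controls the corresponding weighted averages to within $N^{-1/5}=o(N^{-1/10})$. So (A6) shows that this error is also $o_*(1)$. Hence
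$$\hat n_e^{-1/2}\hat P_2(z)=n_e^{-1/2}P_2(z)+o_*(N^{-1/2}),$$
and (2) follows from the uniform expansion.

Finally, replacing $m_h$ by $m$ changes $T_n^*$ by $O_*(\sqrt Nh^2)$. This is $o_*(N^{-1/2})$ when $nh^3\to0$. Under (A7), the required bias bound is contained in Lemma 5. ∎
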